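# Consistency without additivity: spectral gaps and distance based reconstruction of trees with long internal edges

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** A distance formula that deviates little from an additive one recovers every tree whose internal edges are long enough. We ask whether a formula can have this property while being arbitrarily far from all additive ones. The question matters when the substitution process varies between edges, because the noisy LogDet distance may then be the only additive choice.

**Results:** We answer the question for every open, connected substitution model that has fixed base frequencies and is closed under time reversal. Edge matrices are products of matrices from an arbitrary compact subset of the model, and the required internal edge length may depend on that subset. Up to bounded error, the distances with the above property are exactly the nonzero combinations of partial log-determinants taken at the spectral gaps of the model. Without a proper gap only LogDet remains. With one, there are such distances whose deviation from additivity is unbounded and which can be estimated on long paths from exponentially fewer sites. For a family of transition-biased DNA models that allows singular matrices, the non-additive transversion distance works down to the exact edge length at which the tree ceases to be identifiable. Under small perturbations of Kimura's model with a transition bias, the Jukes-Cantor formula remains consistent for long internal edges, whereas Kimura's formula does not.

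**Conclusions:** In these models, consistency for long internal edges is governed by spectral gaps. An oversimplified formula can be preferable in its modeling error, and not only in its stochastic error.

**Keywords:** Phylogenetic reconstruction, Substitution rate functions, Deviation from additivity, LogDet, RY coding, Quasimorphisms

## Introduction

A distance based method converts the transition matrix between each two taxa into a number, using a *substitution rate (SR) function*, and then fits a tree to these numbers. The classical requirement is that the SR function be additive along paths. Doerr, Gronau, Moran and Yavneh [1] relaxed this requirement. They defined the *deviation from additivity* of an SR function in a homogeneous model. Building on Atteson's theorem [2], they showed that the function is consistent when the edges are longer than twice this deviation. Their main example was the Jukes-Cantor (JC) formula applied to Kimura's two-parameter (K2P) model.

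Here we ask about the converse. *If an SR function is consistent on all trees with sufficiently long internal edges, must its deviation from additivity be bounded?* For homogeneous models, and for K2P, we will see that the answer is yes. The question becomes interesting when each edge may perturb the rate matrix in its own way. The matrices then do not commute, and the only additive SR functions are the multiples of LogDet [3,4]. LogDet depends on the fastest decaying mode of the process, so it is hard to estimate on long paths. A positive answer would mean that every function consistent in the above sense shares this difficulty.

We show that the answer depends on whether the model has a *spectral gap*, and we determine all the SR functions in question for open, connected models with fixed base frequencies (Theorem 9). The first gap of the model identifies a least noisy one among them (Corollary 10).

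We then draw two consequences for DNA. The first concerns RY coding, which keeps only the distinction between purines and pyrimidines [5]. Its usual justification requires a lumpable process [6]. We give a guarantee that does not need lumpability, and show that in the model considered no method can improve on its edge length threshold (Theorem 11). The second concerns the example of [1]. Under small perturbations of K2P with a transition bias, the JC formula keeps its guarantee for long internal edges and the K2P formula loses it (Theorem 12).

The closest earlier classification is that of Gronau, Moran and Yavneh [7], who characterized families of exactly additive SR functions. The choice of a function with low noise from such a family was developed further in [8,9]. Inconsistency caused by misspecified distances was studied in [10]. We know of no earlier classification that goes beyond exact additivity in a non-commutative model.

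Several of our tools come from other areas. Functions that are additive up to bounded error are known as quasimorphisms, and the averaging in Lemma 5 goes back to Hyers [11] (see [12]). Our spectral gaps are a form of the flag type of a semigroup, due to San Martin and Tonelli [13], and are closely related to dominated splittings [14]. The link between domination and almost multiplicative norms is known (see [15] for $2\times2$ matrices), and the perturbation in Lemma 8(b) follows an idea of Mañé [16]. The main new step is that *no other* SR functions qualify (Lemmas 4 and 7). The symmetry argument in Theorem 11(b) is in the spirit of the non-identifiable mixtures of [17,18].

The paper is arranged as follows. Section "Background" fixes the definitions. Section "Consistency and the defect of an SR function" reduces consistency to a functional inequality, and Section "Eventually consistent SR functions in open models" solves it. Section "Performance of non-additive SR functions under a transition bias" treats the DNA examples. One technical proof is deferred to the Appendix.

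## Background

### Substitution models

Fix a positive distribution $\pi$ on $q\ge2$ states, and put $\langle v,w\rangle=\sum_x\pi(x)v(x)w(x)$. Let $H$ be the space of vectors orthogonal to the constants. Its dimension is $m=q-1$, so $m=3$ for DNA.

A real matrix $P$ with unit row sums and $\pi P=\pi$ is determined by its restriction to $H$, and every linear map of $H$ arises in this way. We identify $P$ with this restriction. *All eigenvalues, singular values, traces and norms below refer to $H$.* They are ordered so that $|\lambda_1|\ge\dots\ge|\lambda_m|$ and $\sigma_1\ge\dots\ge\sigma_m$. If $P$ is stochastic, then $\sigma_1\le1$. The adjoint $P^*$ is the time reversal of $P$.

A *model* $\mathcal M$ is a nonempty set of stochastic matrices with stationary distribution $\pi$ that is closed under products, as in [1], and under time reversal. An *$\mathcal M$-tree* is a binary tree in which each directed edge $uv$ carries a matrix $P_{uv}\in\mathcal M$, with $P_{vu}=P_{uv}^*$. For any two vertices, $P_{uv}$ is the product along the path from $u$ to $v$. Sites evolve independently according to the resulting stationary Markov process.

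We call a model *open* if it is an open and connected subset of $GL(H)$. The main examples are as follows. Let $\mathcal O$ be a nonempty open set of rate matrices with stationary distribution $\pi$, closed under time reversal, and put

$$\mathcal M(\mathcal O)=\{e^{t_1R_1}\cdots e^{t_rR_r}: r\ge1,\ t_i>0,\ R_i\in\mathcal O\}.$$

We call $\sum t_i$ the *duration* of such a product. The set $\mathcal M(\mathcal O)$ is open because $R\mapsto e^{tR}$ is a local diffeomorphism for small $t>0$. It is connected because both $P$ and $Q$ can be continuously lengthened to $PQ$. The set $\mathcal O$ may be an arbitrarily small neighborhood of one reversible rate matrix with positive rates.

### Substitution rate functions

An *SR function* is a continuous map $\Delta:\mathcal M\to[0,\infty)$ with $\Delta(P^*)=\Delta(P)$. It is *additive* if $\Delta(PQ)=\Delta(P)+\Delta(Q)$ for all $P,Q\in\mathcal M$. We will use the *partial log-determinants* $\Delta_j$ and their spectral counterparts $\Lambda_j$:

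$$\Delta_j(P)=-\sum_{i\le j}\ln\sigma_i(P),\qquad \Lambda_j(P)=-\sum_{i\le j}\ln|\lambda_i(P)|. \tag{1}$$

Thus $\Delta_m=\Lambda_m$ is LogDet.

Following [1], an *affine-additive mapping* on a tree is given by the path sums of real edge weights that are positive on internal edges. The function $\Delta$ is *consistent* with respect to the tree if the inter-leaf values $\Delta(P_{ij})$ differ from such a mapping by less than half its smallest internal weight. Neighbor Joining then recovers the tree from these values [2]. The four-point method (FPM), which selects the smallest of the three distance sums of a quartet, then also resolves every quartet correctly and without ties.

### Eventual consistency

A *generating set* is a nonempty compact set $E\subset\mathcal M$ closed under time reversal. Let $E^N$ be the set of products of $N$ members of $E$, let $E^{\ge N}=\bigcup_{r\ge N}E^r$, and let $\langle E\rangle=E^{\ge1}$. One may think of $E$ as the possible outcomes of one unit of time.

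**Definition 1** (Eventual consistency)**.** *An SR function is eventually consistent if for every generating set $E$ there is an $N$ such that the function is consistent with respect to every $\langle E\rangle$-tree whose internal edge matrices lie in $E^{\ge N}$.*

The threshold $N$ may not depend on the number of taxa or on the diameter of the tree.

**Definition 2** (Defect and bounded deviation)**.** *The defect of $\Delta$ on a model is the supremum of $|\Delta(PQ)-\Delta(P)-\Delta(Q)|$ over that model. We write $\Delta\approx\Delta'$ if $\Delta-\Delta'$ is bounded on $\langle E\rangle$ for every generating set $E$. The function $\Delta$ has bounded deviation from additivity if $\Delta\approx\Delta'$ for some additive SR function $\Delta'$.*

## Consistency and the defect of an SR function

Bounded deviation implies a finite defect on every $\langle E\rangle$. We first show that the defect can take the place of the deviation in the consistency criterion of [1, Lemma 2.7].

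**Lemma 3.** *Let $\Delta$ have defect at most $\delta$ on a model $\mathcal M$. On any $\mathcal M$-tree, the values $\Delta(P_{ij})$ lie within $3\delta$ of the path sums of edge weights satisfying $w(e)\ge\Delta(P_e)-\delta$. In particular, $\Delta$ is consistent with respect to the tree if $\Delta(P_e)>7\delta$ on all internal edges.*

*Proof.* Root the tree at an internal vertex $o$. Put $h(o)=0$, and $h(v)=\Delta(P_{ov})$ for $v\ne o$. If $v$ is a proper descendant of $u$, then $h(v)-h(u)$ is within $\delta$ of $\Delta(P_{uv})$. Give the edge from a parent $u$ to a child $v$ the weight $h(v)-h(u)$.

For leaves $i,j$ with last common ancestor $u$, the value $\Delta(P_{ij})$ is within $\delta$ of $\Delta(P_{ui})+\Delta(P_{uj})$. It is therefore within $3\delta$ of the path sum $h(i)+h(j)-2h(u)$. Under the last hypothesis, the internal weights exceed $6\delta$. □

Conversely, success on quartets alone forces a finite defect.

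**Lemma 4.** *Suppose that FPM with $\Delta$ resolves, correctly and without ties, every $\langle E\rangle$-quartet whose internal matrix lies in $E^{\ge N}$. Then $\Delta$ has finite defect on $\langle E\rangle$ and is unbounded there.*

*Proof.* For $P_1,\dots,P_4\in\langle E\rangle$ and $Z\in E^{\ge N}$, the hypothesis gives

$$\Delta(P_1P_2^*)+\Delta(P_3^*P_4)<\Delta(P_1ZP_3)+\Delta(P_2ZP_4). \tag{2}$$

Fix $B\in E$. All $O(1)$ terms below are uniform on $\langle E\rangle$.

We first show that appending one factor changes $\Delta$ by $O(1)$. Let $X,Y$ belong to the compact set $E^{N+1}\cup E^{N+2}$, and write $Y=ZP_3$ with $Z\in E^N$. Taking $P_2=X^*$ and $P_4=B$ in (2) gives $\Delta(P_1X)\le\Delta(P_1Y)+O(1)$. The roles of $X$ and $Y$ can be exchanged. With $X\in E^{N+1}$ and $Y=XV$, we obtain

$$\Delta(PV)=\Delta(P)+O(1)\qquad(V\in E) \tag{3}$$

for $P\in E^{\ge N+2}$. For shorter products, (3) holds by compactness. By time reversal it also holds for factors added on the left.

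Now let $P,Q\in\langle E\rangle$. Taking $(P_1,P_2,P_3,P_4)=(P,Q^*,B,B)$ and $Z=B^N$ in (2), and using (3), we get

$$\Delta(PQ)\le\Delta(PZB)+\Delta(Q^*ZB)=\Delta(P)+\Delta(Q)+O(1).$$

If $P=P'Z$ with $P'\in\langle E\rangle$ and $Z\in E^N$, the choice $(P',B,Q,B)$ gives

$$\Delta(PQ)\ge\Delta(P'B^*)+\Delta(Q^*B)-\Delta(BZB)=\Delta(P)+\Delta(Q)+O(1).$$

If $P$ has at most $N$ factors, the same bound follows directly from (3). Hence the defect is finite.

Finally, let $A=BB^*$ and $d_n=\Delta(A^n)$. For $p_i\ge1$ and $z\ge N$, inequality (2) gives

$$d_{p_1+p_2}+d_{p_3+p_4}<d_{p_1+z+p_3}+d_{p_2+z+p_4}.$$

With $p_1=p_4=1$ and $p_2=p_3=n-1$, we get $d_n<d_{n+z}$ for all $n\ge2$ and $z\ge N$. So $d_n$ has a limit $d_\infty$, and $d_n<d_\infty$ for $n\ge2$. If $d_\infty$ were finite, taking $p_2=p_4=1$ and $p_1=p_3\to\infty$ would give $2d_\infty\le d_\infty+d_{z+2}$, a contradiction. □

The bounded part of a function with finite defect can be averaged away.

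**Lemma 5.** *Let $\mathcal M$ be locally compact, and let the SR function $\Delta$ have finite defect $\delta_E$ on each $\langle E\rangle$. Then $\Phi(P)=\lim_n\Delta(P^n)/n$ is an SR function, and $|\Phi-\Delta|\le\delta_E$ on $\langle E\rangle$. Moreover,*

$$\Phi(PQ)=\Phi(QP)\ \text{ for all }P,Q,\qquad \Phi(PQ)=\Phi(P)+\Phi(Q)\ \text{ if }PQ=QP. \tag{4}$$

*Proof.* For $P\in\langle E\rangle$, the sequence $\Delta(P^n)+\delta_E$ is subadditive and $\Delta(P^n)-\delta_E$ is superadditive. By Fekete's lemma the limit exists, and $|\Phi(P)-\Delta(P^n)/n|\le\delta_E/n$. The convergence is uniform on compact sets, so $\Phi$ is continuous. The two identities follow from $(PQ)^n=P(QP)^{n-1}Q$ and, for commuting matrices, $(PQ)^n=P^nQ^n$. □

**Note.** In a homogeneous model or in K2P all matrices commute, so $\Phi$ is additive. In these models, Lemmas 4 and 5 show that eventual consistency implies bounded deviation from additivity.

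## Eventually consistent SR functions in open models

Throughout this section $\mathcal M$ is an open model.

**Definition 6** (Spectral gap)**.** *An index $j<m$ is a proper gap of $\mathcal M$ if $|\lambda_j(P)|>|\lambda_{j+1}(P)|$ for all $P\in\mathcal M$. The set $J$ of gaps consists of the proper gaps and the index $m$.*

The next lemma solves (4). Its idea is that wherever two eigenvalues have the same modulus, the model is rich enough to exchange them.

**Lemma 7.** *Let $\Phi:\mathcal M\to\mathbb R$ be continuous and satisfy (4). Then there is a vector $a\in\mathbb R^m$ such that*

$$\Phi(P)=-\sum_{i=1}^m a_i\ln|\lambda_i(P)| \tag{5}$$

*on $\mathcal M$, and $a_j=a_{j+1}$ for all $j\notin J$. Equivalently, $\Phi=\sum_{j\in J}c_j\Lambda_j$, where $c_j=a_j-a_{j+1}$ and $a_{m+1}=0$.*

*Proof.* Fix $P_0\in\mathcal M$. Group its generalized eigenspaces by the modulus of the eigenvalue, obtaining a real decomposition $H=V_1\oplus\dots\oplus V_s$. Let $L$ be the group of maps that preserve each $V_r$ and have positive determinant on it. Then $L=G\times\mathcal Z$, where $G=\prod_rSL(V_r)$ and the central factor $\mathcal Z$ consists of the maps that are positive scalars on each $V_r$. The set $S=\mathcal M\cap L$ is an open subsemigroup of $L$ containing $P_0^2$.

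*Step 1: $S$ projects onto $G$.* The projection of $P_0^2$ has all its eigenvalues on the unit circle. Write it, on each $V_r$, as a direct sum of companion matrices of real polynomials. In each polynomial, move the roots slightly to distinct roots of unity, keeping the polynomial real. The resulting matrix has finite order. Its determinant on each $V_r$ is $\pm1$ and is close to $1$, so it lies in $G$.

The projection of $S$ is open, so it contains such an element. Being a semigroup, it contains the identity, and hence a neighborhood of the identity. Since $G$ is connected, the projection is all of $G$.

*Step 2: extension to $L$.* By Step 1, $S_0=S\cap\mathcal Z$ is a nonempty open subsemigroup of $\mathcal Z\cong\mathbb R^s$. Thus $S_0S_0^{-1}$ is an open subgroup, and equals $\mathcal Z$. By (4), $\Phi$ is additive on $S_0$, so it extends from $S_0$ to a homomorphism $\psi:\mathcal Z\to\mathbb R$. For $g\in L$, choose $z\in\mathcal Z$ with $gz\in S$, and set

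$$\tilde\Phi(g)=\Phi(gz)-\psi(z).$$

If $z'$ is another choice, take $y,y'\in S_0$ with $zy=z'y'$. Then (4) gives $\Phi(gz)+\Phi(y)=\Phi(gz')+\Phi(y')$, so $\tilde\Phi$ is well defined. It agrees with $\Phi$ on $S$. It is continuous, because the same $z$ serves a neighborhood of $g$. It satisfies (4) on all of $L$, because $\mathcal Z$ is central. In particular, it is invariant under conjugation in $L$.

*Step 3: the form of the extension.* Fix a basis of each $V_r$. On positive diagonal matrices $\tilde\Phi$ is a continuous homomorphism, so it is linear in the logarithms of the entries. Signed permutation matrices of determinant $1$ permute the entries within a block arbitrarily. Hence there are constants $b_r$ such that

$$\tilde\Phi(g)=-\sum_r b_r\ln\det(g|_{V_r}) \tag{6}$$

for positive diagonal $g$ and their conjugates in $L$.

If $g\in L$ is diagonalizable over $\mathbb C$, it is a commuting product $hk$ in $L$, where $h$ is such a conjugate and the powers of $k$ lie in a compact subgroup. The sequence $n\tilde\Phi(k)=\tilde\Phi(k^n)$ is bounded, so $\tilde\Phi(k)=0$ and (6) holds for $g$. By density, (6) holds on $L$.

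*Step 4: a neighborhood of $P_0$.* For $P$ near $P_0$, the spectral projections $\Pi_r(P)$ of the $s$ eigenvalue groups depend continuously on $P$. The map $g=\sum_r\Pi_r(P_0)\Pi_r(P)$ is near $I$, and $P'=gPg^{-1}$ preserves each $V_r$. Since $\mathcal M$ is open, it contains $gP$, $Pg^{-1}$ and $P'$. By (4),

$$2\Phi(P)=\Phi(Pg^{-1}\cdot gP)=\Phi(gP\cdot Pg^{-1})=\Phi(P'^2).$$

As $P'^2\in S$, formula (6) shows that (5) holds near $P_0$, with a vector $a=a(P_0)$ that is constant on each modulus group of $P_0$.

*Step 5: the whole model.* The vector $a(P_0)$ is uniquely determined by these two properties, as one sees by multiplying $P_0$ by elements of $\mathcal Z$ near $I$. For $P$ near $P_0$, the modulus groups of $P$ refine those of $P_0$, so uniqueness gives $a(P)=a(P_0)$. Since $\mathcal M$ is connected, $a$ is constant. If $j\notin J$, some $P_0$ has $|\lambda_j|=|\lambda_{j+1}|$, and therefore $a_j=a_{j+1}$. □

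In the other direction, every gap does yield a function of finite defect. The proof is in the Appendix.

**Lemma 8.** *Let $j\in J$ and let $E$ be a generating set.*

*(a) The function $\Delta_j$ has finite defect on $\langle E\rangle$.*

*(b) There is an $s_0>0$ such that, for all $N\ge1$, $P\in E^N$ and $|s|\le s_0$, the model contains a matrix whose eigenvalues are those of $P$ with the first $j$ multiplied by $e^{Ns}$. If $j<m$, then also $|\lambda_{j+1}(P)|<e^{-Ns_0}|\lambda_j(P)|$.*

We can now answer the question of the Introduction.

**Theorem 9.** *For an SR function $\Delta$ on an open model with gap set $J$, the following are equivalent.*

1. *$\Delta$ is eventually consistent.*
2. *For each generating set $E$, the quartet hypothesis of Lemma 4 holds for some $N$.*
3. *$\Delta\approx\sum_{j\in J}c_j\Delta_j$ for real coefficients $c_j$ that are not all zero.*

*The coefficients are unique, and such a $\Delta$ has bounded deviation from additivity if and only if $c_j=0$ for all $j<m$. Hence eventual consistency implies bounded deviation if and only if the model has no proper gap.*

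*Proof.* For $j\in J$, Lemma 8(a) allows us to apply Lemma 5 to $\Delta_j$. By Gelfand's formula for the $j$th exterior power, the limit function is $\Lambda_j$. Thus $\Delta_j\approx\Lambda_j$.

Statement 1 clearly implies 2. Assume 2. Lemmas 4, 5 and 7 give $\Delta\approx\sum_{j\in J}c_j\Lambda_j\approx\sum_{j\in J}c_j\Delta_j$. The coefficients are not all zero, since $\Delta$ is unbounded on $\langle E\rangle$. This proves 3.

Assume 3, and fix $E$. By Lemma 8(a), $\Delta$ has finite defect $\delta$ on $\langle E\rangle$. Its limit function is $\Phi=\sum c_j\Lambda_j$, which is nonnegative on $\mathcal M$ because $\Delta$ is. Write $\Phi$ in the form (5). The vector $a$ is nonzero and is constant between consecutive gaps, so $C=a_1+\dots+a_j\ne0$ for some $j\in J$.

For $P\in E^N$ and $|s|\le s_0$, Lemma 8(b) supplies a member of $\mathcal M$ on which $\Phi$ equals $\Phi(P)-NsC$. Here we use that the rescaling preserves the order of the moduli, by the last assertion of that lemma. Nonnegativity now gives

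$$\Delta(P)\ge\Phi(P)-\delta\ge Ns_0|C|-\delta.$$

This exceeds $7\delta$ for all large $N$, so Lemma 3 proves 1.

The functions $\Lambda_j$, $j\in J$, are linearly independent on $\mathcal M$, because the groups of eigenvalues between consecutive gaps can be rescaled independently by factors near $1$. Since $\Delta$ determines $\Phi$, the coefficients are unique.

It remains to check that an additive SR function $\Delta'$ is a multiple of $\Delta_m$ (compare [7]). For $P,Q\in\mathcal M$ and $g$ near $I$, factoring $PgQ$ in two ways gives

$$\Delta'(Pg)-\Delta'(P)=\Delta'(gQ)-\Delta'(Q).$$

Near $I$, the common value $\xi(g)$ therefore depends on neither $P$ nor $Q$. Factoring $PghQ$ in two ways gives $\xi(gh)=\xi(g)+\xi(h)$. A continuous local homomorphism from $GL(H)$ to $\mathbb R$ is smooth, and its differential vanishes on commutators. Hence $\xi=-c\ln\det$ for some $c$. The function $\Delta'-c\Delta_m$ is then locally constant, hence constant, and being additive it is zero. □

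**Note.** If an open model contains a JC matrix, or any matrix whose eigenvalues all have the same modulus, then $J=\{m\}$. In such a model every eventually consistent SR function is a multiple of LogDet up to bounded error.

### Stochastic error

The data for a pair of taxa with transition matrix $P$ are $k$ independent samples from the distribution $\pi(x)P(x,y)$. The largest index in the expansion of $\Delta$ determines how large $k$ must be.

**Corollary 10.** *Let $\Delta\approx\sum_{i\in J}c_i\Delta_i$ be eventually consistent on an open model, and let $j$ be the largest index with $c_j\ne0$.*

*(a) For $P\in\mathcal M$ and $0<\varepsilon<1$, the value $\sum c_i\Delta_i(P)$ can be estimated within $\varepsilon$, with probability at least $0.9$, from $O(\varepsilon^{-2}\sigma_j(P)^{-2})$ sites. The constant depends only on $\pi$ and the $c_i$.*

*(b) Let $Q=BB^*$ with $B\in\mathcal M$. There is a $Q'\in\mathcal M$, arbitrarily close to $Q$, with the following property. For any fixed error bound and all large $N$, no estimator using $o(\sigma_j(Q^N)^{-2})$ sites estimates $\Delta$ within that bound, with probability at least $0.9$, under both $Q^N$ and $Q'^N$.*

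*Proof.* (a) Define $\hat P$ on $H$ by letting $\langle v,\hat Pw\rangle$ be the sample mean of $v(x)w(y)$. This estimator is unbiased, and $\mathbb E\|\hat P-P\|^2=O(1/k)$. Each singular value of $\hat P$ is within $\|\hat P-P\|$ of the corresponding singular value of $P$. The claim follows from Markov's inequality.

(b) The matrix $Q$ is self-adjoint and positive definite. Obtain $Q'$ by multiplying its eigenvalues of index $j,\dots,m$ by $e^{-\eta}$, for a small $\eta>0$. Then

$$\Delta(Q'^N)-\Delta(Q^N)=c_j\eta N+O(1),\qquad \|Q'^N-Q^N\|\le\sigma_j(Q^N).$$

Matrices in an open model have positive entries, so the entries of $Q^N$ are bounded below uniformly in $N$. The $\chi^2$-divergence between the two single-site distributions is thus $O(\sigma_j(Q^N)^2)$. The total variation distance between the two samples therefore tends to zero, while the two values of $\Delta$ move apart without bound. □

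In this sense the partial log-determinant at the first gap, $j=\min J$, has the least noise among all eventually consistent SR functions. If that gap is proper, then along the paths $Q^N$ it saves a factor of order $(\sigma_j(Q)/\sigma_m(Q))^{2N}$ in sequence length over every eventually consistent function of bounded deviation.

## Performance of non-additive SR functions under a transition bias

We now take $q=4$. Let $\chi\in H$ be a unit vector that is constant on the purines and on the pyrimidines, and let $W$ be the plane orthogonal to $\chi$ in $H$. The correlation between two RY-coded sites, and the corresponding *transversion distance*, are

$$\ell(P)=\langle\chi,P\chi\rangle,\qquad \Delta_{\rm RY}(P)=-\ln\ell(P).$$

On K2P this is four times the function $\Delta_{\rm tv}$ of [1]. It is additive when $\chi$ is a common eigenvector of the model, which is the lumpable case. We replace this exact condition by an inequality.

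For $0<\omega<\pi/4$, let $K_\omega\subset H$ be the closed cone of vectors making an angle of at most $\omega$ with $\chi$. Let $\mathcal M_\omega$ consist of the stationary stochastic matrices $P$, nonzero on $H$, such that both $P$ and $P^*$ map $K_\omega$ into itself. These matrices may be singular, so transitions may be fully saturated.

For $P\in\mathcal M_\omega$ we have $P\chi\neq0$. Otherwise, for all small $v$, both $Pv$ and $-Pv$ would lie in the cone, forcing $P=0$ on $H$. Thus $\ell(P)>0$, and the $W$-components of $P\chi$ and $P^*\chi$ have norm at most $\ell(P)\tan\omega$. Since $\ell(PQ)=\langle P^*\chi,Q\chi\rangle$, we get

$$\left|\frac{\ell(PQ)}{\ell(P)\ell(Q)}-1\right|\le\tan^2\omega.$$

So $\mathcal M_\omega$ is a model, and the defect of $\Delta_{\rm RY}$ on it is at most $\delta_\omega=-\ln(1-\tan^2\omega)$.

We use the Perron-Frobenius theorem for cones [19]. A linear map preserving $K_\omega$ has an eigenvector in $K_\omega$ whose eigenvalue is the spectral radius. If it maps $K_\omega\setminus\{0\}$ into the interior, this eigenvalue is simple and strictly dominant. Applying the first statement to $P^*P$ gives $|P\chi|\ge\sigma_1(P)\cos\omega$. Therefore $\sigma_1(P)\cos^2\omega\le\ell(P)\le\sigma_1(P)$, and

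$$\Delta_1\le\Delta_{\rm RY}\le\Delta_1+\delta_\omega\quad\text{on }\mathcal M_\omega. \tag{7}$$

The cone condition can be checked on rates. Let $\mathcal O_\omega$ be the open set of stationary rate matrices $R$ with positive off-diagonal entries such that both $A=-R$ and $A=-R^*$ satisfy

$$\langle u\cos\omega-\chi\sin\omega,\ A(\chi\cos\omega+u\sin\omega)\rangle>0\quad\text{for all unit }u\in W. \tag{8}$$

The flow $\dot v=Rv$ then points strictly into $K_\omega$ along its boundary. Hence $\mathcal M(\mathcal O_\omega)\subset\mathcal M_\omega$, and this open model has a gap at $1$, with $\lambda_1>0$. By (7) and Theorem 9, $\Delta_{\rm RY}$ is eventually consistent on it, although its deviation from additivity is unbounded.

For reversible $R$, the left side of (8) equals

$$\tfrac12\sin2\omega\,\big(\langle u,Au\rangle-\langle\chi,A\chi\rangle\big)+\cos2\omega\,\langle u,A\chi\rangle.$$

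Let $\gamma$ be the minimum over $u$ of the difference in parentheses, which measures the transition bias. Let $\nu$ be the norm of the $W$-component of $A\chi$, which measures the failure of lumpability. If $\gamma>0$, then (8) holds whenever $\tan2\omega>2\nu/\gamma$. A K2P matrix with transition rate $\alpha$ and transversion rate $\beta<\alpha$ has $\gamma=2(\alpha-\beta)$ and $\nu=0$, so it lies in every $\mathcal O_\omega$.

### A sharp threshold for the transversion distance

In this subsection the length of an edge $e$ is $\Delta_1(P_e)$. On K2P, this is twice the expected number of transversions per site.

**Theorem 11.** *Let $0<\omega<\pi/4$ and $f^*=-\ln\cos2\omega$.*

*(a) Suppose that all internal edges of an $\mathcal M_\omega$-tree have length at least $f>f^*$. Then FPM with $\Delta_{\rm RY}$ resolves every quartet of the tree correctly, with a margin of at least $2(f-f^*)$. If the tree has $n$ leaves and largest inter-leaf transversion distance $D$, it is recovered with probability at least $1-1/n$ from $O\big(e^{2D}\ln n/\min\{1,f-f^*\}^2\big)$ sites. The constant depends only on the base frequencies.*

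*(b) For every $0<f\le f^*$ there are two $\mathcal M_\omega$-quartets, with different splits and internal edges of length $f$, that have the same distribution of site patterns. Their external matrices are singular.*

*Proof.* (a) Let four leaves have split $(12|34)$, and let the internal path run from $u$ to $v$. Put $Z=P_{uv}$, so that $\|Z\|\le e^{-f}$. Let $w_i=P_{ui}\chi$ for $i=1,2$ and $w_i=P_{vi}\chi$ for $i=3,4$. These are nonzero vectors of $K_\omega$, so the angle between any two is at most $2\omega$. Consequently

$$\ell(P_{12})\ell(P_{34})=\langle w_1,w_2\rangle\langle w_3,w_4\rangle\ge e^{-2f^*}\prod_i|w_i|,$$

$$\ell(P_{13})\ell(P_{24})=\langle w_1,Zw_3\rangle\langle w_2,Zw_4\rangle\le e^{-2f}\prod_i|w_i|.$$

The third split obeys the same upper bound, which proves the margin.

Each $\ell(P_{ij})$ is at least $e^{-D}$ and is the mean of the bounded variable $\chi(x_i)\chi(x_j)$. By Hoeffding's inequality and a union bound, the stated number of sites determines all distances within $(f-f^*)/4$ with probability at least $1-1/n$. All quartets are then resolved correctly, and they determine the tree.

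(b) Choose $\omega'\le\omega$ with $\theta:=\cos2\omega'=e^{-f}$. The function $u\mapsto\mathbb E_\pi u^3$ is odd on the unit circle of $W$, so it vanishes at some $u$. Put $w_\pm=\chi\cos\omega'\pm u\sin\omega'$, and let $w_1=w_3=w_+$ and $w_2=w_4=w_-$.

Take the split $(12|34)$ and the internal matrix that equals $\theta I$ on $H$. On the edge leading to leaf $i$, take

$$P_i(x,y)=\pi(y)\big(1+\rho\,w_i(x)\chi(y)\big),$$

with $\rho>0$ small enough to make all entries positive. On $H$ we have $P_iv=\rho\langle\chi,v\rangle w_i$ and $P_i^*v=\rho\langle w_i,v\rangle\chi$. All five matrices therefore lie in $\mathcal M_\omega$.

The probability of the pattern $(y_1,\dots,y_4)$ is

$$\prod_i\pi(y_i)\sum_{S\subseteq\{1,2,3,4\}}\rho^{|S|}M_S\prod_{i\in S}\chi(y_i),\qquad M_S=\mathbb E\prod_{i\in S}w_i(X_i),$$

where $X_i$ is the state at the internal vertex adjacent to leaf $i$. We claim that $M_S$ is unchanged when the labels $2$ and $3$ are exchanged. Only sets containing exactly one of these labels matter. We have $M_2=M_3=0$ and

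$$M_{12}=M_{34}=\langle w_+,w_-\rangle=\theta=M_{13}=M_{24}.$$

For the remaining pair of sets,

$$M_{134}-M_{124}=\theta\,\mathbb E_\pi\big[w_+w_-(w_+-w_-)\big]=2\theta\sin\omega'\;\mathbb E_\pi\big[\chi^2u\cos^2\omega'-u^3\sin^2\omega'\big]=0.$$

Here $\mathbb E_\pi\chi^2u=0$ because $\chi^2$ is a linear combination of $1$ and $\chi$. Exchanging the labels thus gives a quartet with split $(13|24)$ and the same distribution. □

**Note.** Replacing each $P_i$ by $(1-\eta)P_i+\eta I$ gives nonsingular members of $\mathcal M_\omega$. As $\eta\to0$, the two distributions differ by $O(\eta)$ and $D$ stays bounded. So even for nonsingular matrices, when $f\le f^*$ no method has a sequence length bound in terms of $n$, $D$, $f$ and the base frequencies alone.

For reversible rates with $\gamma>0$ and $\nu/\gamma\le r$, part (a) applies as soon as $f>\frac12\ln(1+4r^2)$. For example, take uniform base frequencies and symmetric rates. Suppose that on each edge the four transversion rates lie within 25% of their mean $\beta$, and both transition rates are at least $20\beta$. Then $\nu\le\beta/\sqrt2$ and $\gamma\ge36\beta$, so internal edges of length $0.0008$ suffice, whatever the size and diameter of the tree.

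### $\Delta_{\rm JC}$ and $\Delta_{\rm K2P}$ near Kimura's model

Let the base frequencies be uniform. When the two formulas compared in [1] are applied to the overall transition and transversion frequencies of a matrix $P$, they read

$$\Delta_{\rm JC}(P)=-\tfrac34\ln\frac{\operatorname{tr}P}{3},\qquad \Delta_{\rm K2P}(P)=-\tfrac12\ln\frac{\operatorname{tr}P-\ell(P)}{2}-\tfrac14\ln\ell(P).$$

Let $R_0$ be the K2P rate matrix with $\alpha>\beta>0$ and $\alpha+2\beta=1$, and put $F_t=e^{tR_0}$. This matrix acts as $e^{-4\beta t}$ on $\chi$ and as $e^{-2(\alpha+\beta)t}$ on $W$. Neighborhoods of $R_0$ are taken among the rate matrices with uniform stationary distribution, and are open and closed under time reversal.

**Theorem 12.** *(a) For every $f>\ln3/(4\beta)$ there is a neighborhood $\mathcal O$ of $R_0$ such that $\Delta_{\rm JC}$ is defined on $\mathcal M(\mathcal O)$ and is consistent with respect to every $\mathcal M(\mathcal O)$-tree whose internal edges have duration at least $f$.*

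*(b) For every neighborhood $\mathcal O$ of $R_0$ and every $t>0$ there is an $\mathcal M(\mathcal O)$-quartet, with an internal edge of duration $t$, on which all six values of $\Delta_{\rm K2P}$ are defined and FPM with these values selects a wrong split.*

*Proof.* (a) Fix a small $\varepsilon>0$, and choose $\omega$ with $\delta_\omega\le\varepsilon/2$. We claim that for a small enough neighborhood $\mathcal O\subset\mathcal O_\omega$,

$$e^{-\varepsilon}\le\frac{\operatorname{tr}P}{\ell(P)}\le3e^{\varepsilon}\qquad\text{for all }P\in\mathcal M(\mathcal O). \tag{9}$$

The upper bound follows from (7) and $\operatorname{tr}P\le3\sigma_1(P)$.

For the lower bound, let $E\subset\mathcal M(\mathcal O_\omega)$ be a generating set whose interior contains $\{F_t:1\le t\le2\}$. By (7), the limit function of $\Delta_{\rm RY}$ is $\Lambda_1$, so Lemma 5 gives $\lambda_1(P)\ge e^{-\varepsilon/2}\ell(P)$. By Lemma 8(b), $\operatorname{tr}P\ge(1-2e^{-Ns_0})\lambda_1(P)$ for $P\in E^N$. Hence the lower bound holds on $E^{\ge N_0}$ for some integer $N_0\ge2$.

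As $\mathcal O$ shrinks to $R_0$, the products of duration $t\le N_0$ converge uniformly to $F_t$, by Gronwall's inequality. Since $\operatorname{tr}F_t\ge\ell(F_t)$, the lower bound holds for these products when $\mathcal O$ is small. For small $\mathcal O$, the products of duration in $[1,2]$ also lie in $E$. A product of duration $t>N_0$ splits into $\lfloor t\rfloor$ such products, so it lies in $E^{\ge N_0}$. This proves (9), which can be written as

$$\left|\tfrac43\Delta_{\rm JC}-\Delta_{\rm RY}-\tfrac12\ln3\right|\le\tfrac12\ln3+\varepsilon.$$

We may also assume $\|R-R_0\|\le\varepsilon$ on $\mathcal O$. Then $\|e^{tR}\|\le e^{-(4\beta-\varepsilon)t}$, so $\Delta_{\rm RY}(P_e)\ge(4\beta-\varepsilon)f$ on internal edges. Apply Lemma 3 to $\Delta_{\rm RY}$, and absorb the constant $\frac12\ln3$ into the external edges. We find that $\frac43\Delta_{\rm JC}$ lies within $\frac12\ln3+\frac52\varepsilon$ of an affine-additive mapping whose internal weights are at least $(4\beta-\varepsilon)f-\varepsilon/2$. Since $4\beta f>\ln3$, this proves consistency when $\varepsilon$ is small.

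(b) Change one transversion rate of $R_0$ slightly, in both directions. This gives a symmetric $R_1\in\mathcal O$ for which $\chi$ is not an eigenvector. The matrix $B=e^{R_1}$ is positive definite, and $B\chi$ has a nonzero $W$-component $b$.

Take the split $(12|34)$ with internal matrix $F_t$. Give the edges of leaves $2$ and $4$ the matrix $F_1$. Give the edges of leaves $1$ and $3$, read from the leaf, the matrix $BF_L$. Up to reversal, every inter-leaf matrix has one of the forms $F_s$, $BF_s$ or $BF_sB$.

The quantity $\operatorname{tr}P-\ell(P)$ is the sum of $\langle u,Pu\rangle$ over an orthonormal basis of $W$. It follows that $\Delta_{\rm K2P}(F_s)=s$ and $\Delta_{\rm K2P}(BF_s)=\Delta_{\rm K2P}(B)+s$. For $P=BF_sB$, on the other hand,

$$\ell(P)\ge\ell(B)^2e^{-4\beta s},\qquad \operatorname{tr}P-\ell(P)\ge|b|^2e^{-4\beta s},$$

so $\Delta_{\rm K2P}(P)$ is defined and is at most $3\beta s+O(1)$.

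As $L\to\infty$, the sum for the true split is $2L+O(1)$, and the sum for $(13|24)$ is at most $6\beta L+O(1)$. Since $3\beta<1$, the latter is smaller for large $L$. □

**Note.** In the unperturbed homogeneous model, $\Delta_{\rm JC}(F_t)-3\beta t$ increases from $0$ to $\frac34\ln3$. The threshold $\ln3/(4\beta)$ is therefore exactly twice the deviation from additivity of [1] on $[0,\infty)$. Part (a) says that the resulting guarantee survives perturbation, even though (7), (9) and Theorem 9 show that the deviation itself becomes unbounded.

## Conclusions

We asked whether closeness to an additive function is necessary for an SR function to recover all trees with long internal edges. It is necessary in homogeneous models, in K2P, and in open models without a proper spectral gap. In every other open model it is not, and each proper gap contributes exactly one new function, up to bounded error and linear combination. In a small neighborhood of a transition-biased K2P process the gaps are $1$ and $3$. The two-dimensional family of additive K2P distances thus persists as a family of eventually consistent distances, although only LogDet stays additive.

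The results have limits. They assume constant base frequencies and identically distributed sites. Corollary 10 concerns the estimation of distances, and is not a lower bound for every method of reconstructing a tree. Theorem 12 concerns long edges, and does not say which of the two formulas is more accurate on short trees. A natural next step is to extend Theorem 9 to base frequencies that change along the tree, a setting in which both LogDet and RY coding are often used.

## Appendix

### Proof of Lemma 8

Since $E$ is compact and $\mathcal M$ is open, there is an $\eta\in(0,1)$ such that $gP$ and $Pg$ lie in $\mathcal M$ for all $P\in E$ and all $g$ in $U=\{g:\|g-I\|\le\eta\}$. Put $s_0=\ln(1+\eta^2)$. For $j=m$, part (a) is trivial, and part (b) follows by multiplying every factor by $e^s$. So let $j<m$.

For $P\in\mathcal M$, let $X_P$ be the real invariant subspace belonging to $\lambda_1,\dots,\lambda_j$. The complementary invariant subspace is $X_{P^*}^\perp$. Let $x_P$ be the wedge product of an orthonormal basis of $X_P$, and let $P^\wedge$ be the $j$th exterior power of $P$.

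The number $\mu(P)=\lambda_1\cdots\lambda_j$ is a simple, strictly dominant eigenvalue of $P^\wedge$. It is real, nonzero and continuous in $P$, and it is positive on squares. Since $\mathcal M$ is connected, $\mu>0$ on $\mathcal M$. Moreover,

$$\lim_{n\to\infty}\frac{(P^\wedge)^ny}{\mu(P)^n}=\frac{\langle x_{P^*},y\rangle}{\langle x_{P^*},x_P\rangle}\,x_P. \tag{10}$$

*Claim: for $A,B\in\langle E\rangle$, every principal angle between $X_A$ and $X_B$ has cosine at least $\eta$.*

Put $P=A^*$. For any $Q\in\mathcal M$, the maps $(QP^n)^\wedge/\mu(P)^n$ have positive dominant eigenvalues. By (10), they converge to a map of rank one. Its trace must be nonnegative, that is,

$$\frac{\langle x_A,Q^\wedge x_P\rangle}{\langle x_A,x_P\rangle}\ge0. \tag{11}$$

The expression $\langle x_{B^*},h^\wedge x_P\rangle$ is a nonzero polynomial in $h$, so we can choose $h\in U$ at which it does not vanish. For $g\in U$ and $n\ge2$ we have $gB^nh\in\mathcal M$. Substitute this matrix for $Q$ in (11), divide by $\mu(B)^n$, and let $n\to\infty$. By (10), the function $g\mapsto\langle x_A,g^\wedge x_B\rangle$ does not take both signs on $U$.

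Choose orthonormal bases $(u_i)$ of $X_A$ and $(v_i)$ of $X_B$ such that $\langle u_i,v_l\rangle=0$ for $i\ne l$ and $\langle u_i,v_i\rangle=\kappa_i\ge0$. The $\kappa_i$ are the cosines in question. For $|r_i|\le\eta$, the map $g=I+\sum_ir_i\langle v_i,\cdot\rangle u_i$ lies in $U$. Up to a fixed sign,

$$\langle x_A,g^\wedge x_B\rangle=\prod_i(\kappa_i+r_i).$$

If some $\kappa_i$ were smaller than $\eta$, this product would take both signs. This proves the claim.

(a) We have $\Delta_j(P)=-\ln\|P^\wedge\|$. The top right singular vector of $P^\wedge$ is $x_{P^*P}$, and the top left singular vector of $Q^\wedge$ is $x_{QQ^*}$. For $P,Q\in\langle E\rangle$, the claim therefore gives

$$1\ge\frac{\|P^\wedge Q^\wedge\|}{\|P^\wedge\|\,\|Q^\wedge\|}\ge|\langle x_{P^*P},x_{QQ^*}\rangle|\ge\eta^j.$$

So the defect is at most $j\ln(1/\eta)$.

(b) Write $P=P_1\cdots P_N$ with $P_i\in E$. Let $A_i=P_i\cdots P_NP_1\cdots P_{i-1}$, and let $\Xi_i$ be the projection onto $X_{A_i}$ along $X_{A_i^*}^\perp$. The vectors $v$ and $\Xi_iv$ have the same orthogonal projection on $X_{A_i^*}$. By the claim, $\|\Xi_i\|\le1/\eta$.

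For $|s|\le s_0$, the map $g_i=I+(e^s-1)\Xi_i$ therefore lies in $U$. From $A_iP_i=P_iA_{i+1}$ we get $g_iP_i=P_ig_{i+1}$. Hence $\mathcal M$ contains

$$(g_1P_1)\cdots(g_NP_N)=g_1^NP=\big(I+(e^{Ns}-1)\Xi_1\big)P,$$

which has the required eigenvalues. If we had $|\lambda_{j+1}(P)|\ge e^{-Ns_0}|\lambda_j(P)|$, then some $s\in[-s_0,0)$ would give a member of $\mathcal M$ whose $j$th and $(j+1)$st eigenvalues have equal modulus. This contradicts $j\in J$. □
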